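\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\title{A Scaling Proof of Local Quadratic Convergence for Differential Dynamic Programming with Nonlinear Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xu, Gould and Shames that full steps of FilterDDP, a differential dynamic programming algorithm for equality constrained optimal control, converge locally at a quadratic rate. The proof combines three elementary facts: 1) the step commutes with magnification of the problem about a solution, 2) the infinitely magnified problem is linear-quadratic and is solved in one step and, 3) the step is a Lipschitz function of the scale. No remainder term is carried through the backward or forward pass, and no comparison with Newton's method is made. The same proof gives the quadratic rate when the perturbed Hessians of FilterDDP are replaced by the classical ones.
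\end{abstract}

\section{Introduction}

Differential dynamic programming (DDP) \cite{mayne,jacobson} solves a discrete-time optimal control problem (OCP) by repeatedly computing an affine feedback policy and simulating the system under it. FilterDDP, due to Xu, Gould and Shames \cite{xgs}, extends the method to the nonlinear equality constraints that occur in robotic motion planning. Their main theorem \cite[Thm.~3]{xgs} states that full steps converge quadratically near a regular solution. Global convergence was later studied by Xu and Shames \cite{xs}.

The proofs of quadratic convergence of DDP known to us take one of two routes. The first compares DDP with a method whose rate is already understood. Murray and Yakowitz \cite{murray} compare it with Newton's method, and Di and Lamperski \cite{di} extend their argument to dynamic games using the stagewise Newton recursion \cite{pantoja,dunn}. Related comparisons appear in \cite{roulet,baumgartner}. The second route expands the quantities of the algorithm about the current iterate and bounds the remainders stage by stage. It is taken by Liao and Shoemaker \cite{liao} for unconstrained problems, by Pavlov, Shames and Manzie \cite{pavlov} for inequality constraints, and by \cite{xgs}. On both routes, the work consists of propagating error terms through the recursions.

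In this paper, we prove the theorem of \cite{xgs} without propagating any error term. Instead, we magnify the problem by a factor $1/s$ about the solution, where $s$ is proportional to the current error. FilterDDP commutes with this change of variables. At $s=0$ the magnified problem is linear-quadratic (LQ), and one step solves it exactly. By Lipschitz continuity, the step at scale $s$ misses the solution by $O(s)$, which is $O(s^2)$ in the original units.

The ingredients are familiar. Exactness of DDP on LQ problems is classical \cite{jacobson}. Deducing an order of accuracy from scaling and exactness on polynomials is standard in approximation theory \cite{bramble}, and invariance is a guiding principle in the analysis of Newton's method \cite{deuflhard}. Our shift of the dynamics multipliers corresponds to the rotated cost of economic model predictive control \cite{diehl}. The contribution is to combine these into a convergence proof for DDP, which we have not seen done elsewhere.

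\subsection{Notation used in this paper}

We write $[N]$ for $\{1,\dots,N\}$, $(x,u)$ for the column obtained by stacking $x$ and $u$, and $y_{1:N}$ for $(y_1,\dots,y_N)$. Norms are Euclidean and, unlike in \cite{xgs}, gradients are columns. The inertia of a symmetric matrix lists how many of its eigenvalues are positive, negative and zero.

\section{Discrete-time Optimal Control}

\subsection{Problem Formulation}

Given an initial state $\hat x_1$, the OCP is
\begin{equation}\label{eq:ocp}
\begin{array}{rl}
\text{minimise} & \sum_{t=1}^N \ell(x_t,u_t)\\[2pt]
\text{subject to} & x_1=\hat x_1,\\
& x_{t+1}=f(x_t,u_t), \quad t\in[N-1],\\
& c(x_t,u_t)=0, \quad t\in[N].
\end{array}
\end{equation}
Here $x_t\in\R^{n_x}$, $u_t\in\R^{n_u}$, the function $c$ has $n_c\le n_u$ components, and $\ell,f,c$ are of class $C^2$.

\subsection{Optimality Conditions}

Let $\phi$ and $\lambda$ be multipliers for $c$ and for the dynamics. Put $z=(u,\phi)$ and $w=(x,z)$, and define the Hamiltonian
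\[
h(w,\lambda)=\ell(x,u)+\phi^\top c(x,u)+\lambda^\top f(x,u).
\]
Since $\nabla_\lambda h=f$ does not depend on $\lambda$, we write it as $\nabla_\lambda h(w)$.

Fix a Karush-Kuhn-Tucker (KKT) point $\bw^\star=w^\star_{1:N}$ of \eqref{eq:ocp} with dynamics multipliers $\lambda^\star_{1:N}$. Set $\lambda^\star_{N+1}=0$, $x^\star_{N+1}=f(x_N^\star,u_N^\star)$ and $y_t^\star=(w_t^\star,\lambda^\star_{t+1})$. In the blocks $(x,z,\lambda)$, the KKT conditions read
\begin{equation}\label{eq:kkt}
x_1^\star=\hat x_1,\qquad
\nabla h(y_t^\star)=(\lambda_t^\star,\,0,\,x^\star_{t+1}),\quad t\in[N].
\end{equation}

\section{Filter Differential Dynamic Programming}

In this section, we write one full step of FilterDDP in terms of $h$. The current iterate $\bar\bw$ may violate $c=0$ but, as always in DDP, it obeys the dynamics,
\begin{equation}\label{eq:rollout}
\bar x_{t+1}=\nabla_\lambda h(\bar w_t),
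\end{equation}
where the case $t=N$ merely defines $\bar x_{N+1}$. Hence $\bar\bw$ is determined by its \emph{free part} $\bar\bp=(\bar x_1,\bar z_{1:N})$. The free part of $\bw^\star$ is denoted by $\bp^\star$.

\subsection{Backward Pass}

Start from $\bar\lambda_{N+1}=v_{N+1}=0$ and $P_{N+1}=0$. For $t=N,\dots,1$, compute
\begin{subequations}\label{eq:bw}
\begin{gather}
\bar\lambda_t=\nabla_x h(\bar w_t,\bar\lambda_{t+1}),\quad
(a_t,b_t)=\nabla_w h(\bar w_t,v_{t+1}),\label{eq:grad}\\
\begin{bmatrix}W_t&F_t^\top\\F_t&0\end{bmatrix}
=\nabla^2h(\bar w_t,\bar\lambda_{t+1}),\label{eq:hess}\\
\begin{bmatrix}C_t&D_t^\top\\D_t&K_t\end{bmatrix}
=W_t+F_t^\top P_{t+1}F_t,\label{eq:blocks}\\
v_t=a_t-D_t^\top K_t^{-1}b_t,\quad
P_t=C_t-D_t^\top K_t^{-1}D_t.\label{eq:schur}
\end{gather}
\end{subequations}
The blocks correspond to $(w,\lambda)$ in \eqref{eq:hess}, and to $(x,z)$ in \eqref{eq:grad} and \eqref{eq:blocks}.

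\subsection{Forward Pass}

Start from $x_1^+=\hat x_1$. For $t=1,\dots,N$, compute
\begin{subequations}\label{eq:fw}
\begin{align}
z_t^+&=\bar z_t-K_t^{-1}\bigl(b_t+D_t(x_t^+-\bar x_t)\bigr),\label{eq:policy}\\
x_{t+1}^+&=\nabla_\lambda h(w_t^+).\label{eq:sim}
\end{align}
\end{subequations}
We denote the result of \eqref{eq:rollout}--\eqref{eq:fw} by $\bw^+=\Phi(\bar\bp)$. It is defined whenever every $K_t$ is non-singular.

\subsection{Agreement with the Original Formulation}

In the notation of \cite[(12)--(15)]{xgs}, we have $v_t=(\bar V_x^t)^\top$, $a_t=(\bar Q_x^t)^\top$ and
\[
b_t=\begin{bmatrix}(\bar Q_u^t)^\top\\ \bar c^t\end{bmatrix},\quad
D_t=\begin{bmatrix}B_t\\ \bar c_x^t\end{bmatrix},\quad
K_t=\begin{bmatrix}H_t&A_t\\A_t^\top&0\end{bmatrix},
\]
where $\bar c^t$, $\bar c_x^t$ and $A_t^\top$ are the value of $c$ and its Jacobians in $x$ and $u$. The policy there has feedforward term $-K_t^{-1}b_t$ and gain $\bigl[\begin{smallmatrix}\beta_t\\ \omega_t\end{smallmatrix}\bigr]=-K_t^{-1}D_t$, as in \eqref{eq:policy}. The value updates there are
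\begin{align*}
v_t&=a_t+\begin{bmatrix}\beta_t^\top&\omega_t^\top\end{bmatrix}b_t,\\
P_t&=C_t+B_t^\top\beta_t+\beta_t^\top(H_t\beta_t+B_t).
\end{align*}
These equal \eqref{eq:schur}, because $K_t$ is symmetric and $\beta_t^\top(H_t\beta_t+B_t)=-\beta_t^\top A_t\omega_t=(\bar c_x^t)^\top\omega_t$.

FilterDDP also regularises $K_t$ if its inertia is not $(n_u,n_c,0)$. We will show that this does not happen near $\bw^\star$.

\section{Convergence Analysis of FilterDDP}\label{sec:analysis}

As in \cite[Sec.~V]{xgs}, the analysis concerns full steps, and their acceptance by the filter is not part of the claim.

\smallskip
\noindent\textbf{Assumptions 1.} For every $t\in[N]$,
\begin{itemize}
\item[(1A)] the second derivatives of $\ell,f,c$ are Lipschitz continuous near $(x_t^\star,u_t^\star)$;
\item[(1B)] at $\bar\bw=\bw^\star$, the matrix $A_t$ has rank $n_c$; and
\item[(1C)] at $\bar\bw=\bw^\star$, the matrix $H_t$ is positive definite on the null space of $A_t^\top$.
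\end{itemize}
\smallskip

These are the assumptions of \cite{xgs}, except that (1B) and (1C) are imposed there on a whole neighbourhood.\footnote{In \cite{xgs}, (1C) is printed with $A_t$ in place of $A_t^\top$. The dimensions require the transpose, as in \cite[(G3)]{xs}.} Let $K_t^\star$ be the value of $K_t$ at $\bar\bw=\bw^\star$. We use (1B) and (1C) only through the textbook fact that a matrix $\bigl[\begin{smallmatrix}H_t&A_t\\A_t^\top&0\end{smallmatrix}\bigr]$ with these two properties has inertia $(n_u,n_c,0)$ \cite[Thm.~16.3]{nw}. In particular, $K_t^\star$ is non-singular.

For $y=(w,\lambda)$ and $s>0$, define the \emph{magnified Hamiltonians} and their limit by
\begin{align*}
h_t^s(y)&=s^{-2}\bigl(h(y_t^\star+sy)-h(y_t^\star)-s\nabla h(y_t^\star)^\top y\bigr),\\
h_t^0(y)&=\tfrac12\,y^\top\nabla^2h(y_t^\star)\,y.
\end{align*}
Like $h$, they are affine in $\lambda$. Differentiating and using \eqref{eq:kkt} gives, for all $s\ge0$,
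\begin{subequations}\label{eq:scaled}
\begin{align}
\nabla h(y_t^\star+sy)&=(\lambda_t^\star,0,x^\star_{t+1})+s\nabla h_t^s(y),\label{eq:sgrad}\\
\nabla^2h(y_t^\star+sy)&=\nabla^2h_t^s(y).\label{eq:shess}
\end{align}
\end{subequations}
Let $\Phi_s$ be the map defined by \eqref{eq:rollout}--\eqref{eq:fw} when $h$ is replaced by $h_t^s$ at stage $t$ and $\hat x_1$ is replaced by $0$. We need three properties of $\Phi_s$.

\begin{proposition}[Invariance]\label{prop:inv}
If $s>0$ and $\Phi_s(\bp)$ is defined, then
\[
\Phi(\bp^\star+s\bp)=\bw^\star+s\,\Phi_s(\bp),
\]
and the two computations have the same matrices $K_t$.
\end{proposition}

\begin{proof}
In the computation of $\Phi_s(\bp)$, keep every matrix and transform the vectors by
\begin{align*}
\bar w_t&\mapsto w_t^\star+s\bar w_t, & w_t^+&\mapsto w_t^\star+sw_t^+,\\
\bar\lambda_t&\mapsto\lambda_t^\star+s\bar\lambda_t, & v_t&\mapsto\lambda_t^\star+sv_t,\\
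a_t&\mapsto\lambda_t^\star+sa_t, & b_t&\mapsto sb_t.
\end{align*}
The result satisfies the equations that define $\Phi(\bp^\star+s\bp)$. Indeed, \eqref{eq:rollout}, \eqref{eq:grad} and \eqref{eq:sim} hold by \eqref{eq:sgrad}, and the matrix equations hold by \eqref{eq:shess}. The equations for $v_t$ and $z_t^+$ are homogeneous linear relations among $v_t-a_t$, $b_t$ and $w_t^+-\bar w_t$, all of which are multiplied by $s$. The boundary conditions hold since $\lambda^\star_{N+1}=0$ and $x_1^\star=\hat x_1$.
\end{proof}

\begin{proposition}[Exactness]\label{prop:lq}
For every $\bp$, the computation of $\Phi_0(\bp)$ has $K_t=K_t^\star$ and returns $0$.
\end{proposition}

\begin{proof}
By \eqref{eq:kkt}, the original backward pass at $\bw^\star$ has $\bar\lambda_t=\lambda_t^\star$, so it uses the Hessians $\nabla^2h(y_t^\star)$. These are the constant Hessians of the $h_t^0$, and hence $K_t=K_t^\star$.

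Next, $\nabla h_t^0(w,\lambda)=(W_tw+F_t^\top\lambda,\,F_tw)$. Suppose that $v_{t+1}=P_{t+1}\bar x_{t+1}$, as is the case for $t=N$. Then $(a_t,b_t)=(W_t+F_t^\top P_{t+1}F_t)\bar w_t$, that is,
\[
a_t=C_t\bar x_t+D_t^\top\bar z_t,\qquad b_t=D_t\bar x_t+K_t\bar z_t.
\]
Now \eqref{eq:schur} gives $v_t=P_t\bar x_t$, so these formulas hold for all $t$. The forward pass therefore reads $z_t^+=-K_t^{-1}D_tx_t^+$ and $x_{t+1}^+=F_tw_t^+$. It starts from $x_1^+=0$, so $\bw^+=0$.
\end{proof}

\begin{proposition}[Lipschitz dependence]\label{prop:lip}
There are $r,\kappa>0$ such that, for $0\le s\le r$ and $\|\bp\|\le r$, the map $(s,\bp)\mapsto\Phi_s(\bp)$ is defined and $\kappa$-Lipschitz, and every $K_t$ has inertia $(n_u,n_c,0)$.
\end{proposition}

\begin{proof}
By (1A) and \eqref{eq:shess}, $\nabla^2h_t^s(y)$ is Lipschitz in $(s,y)$ for bounded $y$ and small $s\ge0$. Since $\nabla h_t^s(0)=0$, so is $\nabla h_t^s(y)=\int_0^1\nabla^2h_t^s(\tau y)\,y\,d\tau$.

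The computation of $\Phi_s(\bp)$ is a fixed finite sequence of evaluations of these functions, sums, products and inversions of the $K_t$. At $(s,\bp)=(0,0)$, the matrices inverted are the non-singular $K_t^\star$, so each operation is Lipschitz near the arguments it receives there. By composition, every computed quantity is defined and Lipschitz in $(s,\bp)$ near $(0,0)$. Finally, symmetric matrices close to $K_t^\star$ share its inertia.
\end{proof}

The theorem of Xu, Gould and Shames now follows.

\begin{theorem}\label{thm:main}
Let Assumptions 1 hold. There are $\epsilon,M>0$ such that, from any iterate $\bar\bw$ satisfying \eqref{eq:rollout} and $\|\bar\bw-\bw^\star\|<\epsilon$, the full FilterDDP step needs no regularisation and satisfies
\begin{equation}\label{eq:rate}
\|\bw^+-\bw^\star\|\le M\|\bar\bw-\bw^\star\|^2.
\end{equation}
Moreover, $\|\bw^+-\bw^\star\|<\|\bar\bw-\bw^\star\|$ unless $\bar\bw=\bw^\star$.
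\end{theorem}

\begin{proof}
Set $M=\kappa/r^2$ and $\epsilon=\min\{r^2,1/M\}$, and let $d=\|\bar\bw-\bw^\star\|<\epsilon$. For any $s\in(d/r,r]$, the vector $\bp=(\bar\bp-\bp^\star)/s$ has norm at most $r$. By Props.~\ref{prop:inv}--\ref{prop:lip}, every $K_t$ has the required inertia and
\[
\|\bw^+-\bw^\star\|=s\,\|\Phi_s(\bp)-\Phi_0(\bp)\|\le\kappa s^2.
\]
Letting $s\downarrow d/r$ gives \eqref{eq:rate}. If $d>0$, then $Md^2<d$.
\end{proof}

Since $\bw^+$ again obeys the dynamics, the theorem applies to every subsequent full step. The iterates therefore converge to $\bw^\star$ quadratically.

\paragraph*{Differences to \cite{xgs} and \cite{pavlov}}
The proof in \cite{xgs} characterises the fixed points of the algorithm, differentiates the costate with respect to the whole trajectory, and combines five Taylor expansions in a backward and a forward induction on second-order remainders. Of this, only the LQ identity $v_t=P_t\bar x_t$ is needed above. It is the remainder-free case of \cite[Prop.~1]{xgs}, and scaling does the rest. The shorter argument in \cite{pavlov}, for a different algorithm, starts from an expansion of $Q_u^t$ in the variables of stage $t$ alone \cite[(16)]{pavlov}. Because $Q_u^t$ also depends on all later stages, such an expansion needs its own justification, which is the role of \cite[Prop.~1]{xgs} for FilterDDP. Our proof does not use such an expansion.

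\section{Extension for Unperturbed Hessians}

Classical DDP weights the curvature of $f$ by the value gradient $v_{t+1}$ \cite[(11)]{xgs}. FilterDDP uses $\bar\lambda_{t+1}$ instead, and the original proof depends on this choice \cite[Remark~2]{xgs}. The local rate does not.

\begin{corollary}
Theorem~\ref{thm:main} remains true if the Hessian in \eqref{eq:hess} is evaluated at $(\bar w_t,v_{t+1})$.
\end{corollary}

\begin{proof}
The proof of Prop.~\ref{prop:inv} transforms $v_{t+1}$ and $\bar\lambda_{t+1}$ by the same rule, so it still applies. The computation of $\Phi_0$ is unchanged, because $\nabla^2h_t^0$ is constant. The proofs of Prop.~\ref{prop:lip} and Theorem~\ref{thm:main} then apply word for word.
\end{proof}

This is a local statement, and it is compatible with the better overall robustness that \cite{xgs} reports for the perturbed Hessians.

\begin{remark}
Dropping the curvature of $f$, as Gauss-Newton variants do, amounts to evaluating \eqref{eq:hess} at $(\bar w_t,0)$. The map $\lambda\mapsto\lambda^\star_{t+1}+s\lambda$ does not in general fix $0$, so the proof of Prop.~\ref{prop:inv} breaks down. This agrees with the linear local rate of such methods \cite{baumgartner}.
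\end{remark}

\section{Conclusion and Future Work}

We have derived the local quadratic convergence of FilterDDP from scale invariance, exactness on LQ problems and Lipschitz dependence on the scale. The argument covers both the perturbed and the classical Hessians. Whether the filter eventually accepts full steps, possibly after a second-order correction, is a separate question raised in \cite{xgs} which we have not addressed. It would also be of interest to apply the scaling argument to interior point variants with a decreasing barrier parameter.

\end{document}
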